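# Root-n Neural Estimation of Euler Equations without Closedness: A Comparison Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Euler equation determines a discount factor and a marginal utility function through the principal eigenpair of an unknown conditional expectation operator. Existing guarantees require this operator to be approximated, by means of a smoothness or closedness assumption. We show that a model for the eigenfunction alone is enough. We train two ReLU networks by stochastic gradient steps against an adversary that applies a ReLU to a linear combination of their outputs. The method runs in polynomial time from random initialization. It estimates the discount factor at rate $n^{-1/2}$ under a quantitative form of compactness, with no spectral gap, no smoothness of the transition law and no model for the left eigenfunction. It also gives a finite-sample confidence set that stays valid when compactness fails. If the operator has a positive kernel, the method estimates bounded linear functionals of the eigenfunction at rate $n^{-1/2}$, and the eigenfunction itself at the minimax regression rate. On the same class of models, the standard trigonometric sieve has constant worst-case bias at every degree, and the second eigenvalue has no uniformly consistent estimator.

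## 1 Introduction

Many dynamic structural models lead to the equation
$$
g^*=\beta^*Kg^*,\qquad (Kg)(x)=\mathbb E[Mg(X')\mid X=x]. \tag{1}
$$
Here $X$ and $X'$ are consecutive states and $M\ge0$ is observed. The number $\beta^*$ and the positive function $g^*$ are unknown.

Liao et al. [1] proposed to solve structural equations by training a neural network (NN) against a neural adversary, and they list (1) as their Example 4. They take $\beta^*$ as known, point out that $g=0$ also solves their game, and prove consistency only for instrumental variable regression. Their analysis assumes *closedness*: the conditional residual of every candidate must belong to the adversary's class. This restricts the unknown transition law, which may be far more complicated than $g^*$.

We ask whether (1) can be estimated efficiently when only $g^*$ is modeled. The problem is not convex in $(\beta,g)$, and $K$ is not self-adjoint. Moreover, projecting $K$ on a class that contains $g^*$ can create a false positive eigenfunction with a larger eigenvalue than the true one.

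We make three contributions. **First**, we give a gradient method that estimates $\beta^*$ at rate $n^{-1/2}$, together with a confidence set. The bounds are finite-sample and uniform over a class of operators with no smoothness and no spectral gap. **Second**, we estimate linear functionals of $g^*$ at the same rate, and $g^*$ at the minimax rate of regression. **Third**, we show that the usual instruments fail on this class, that the compactness condition cannot be dropped, and that the result is special to the principal eigenvalue.

### 1.1 Examples of Euler equations

**Example 1 (Consumption-based asset pricing [2]).** The state contains consumption and household characteristics, and $M$ is a gross return. Then $g^*$ is marginal utility and $\beta^*$ is the discount factor. Each household is observed in two periods.

**Example 2 (Long-run valuation [3, 4]).** Let $M$ be a stochastic discount factor. Then $\log\beta^*$ is the long-run yield, and $g^*$ determines the permanent and transitory components of $M$. Rescaling $M$ by a constant makes $\beta^*\le1$.

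**Example 3 (Habit formation [5, 6]).** When the state contains lags, $X$ and $X'$ overlap and $K$ is typically not compact. Iterating the Euler equation gives $g^*(X_0)=(\beta^*)^j\,\mathbb E[M_1\cdots M_j\,g^*(X_j)\mid X_0]$. This has the form (1), and there is no overlap once $j$ exceeds the number of lags.

### 1.2 Related work

**Nonparametric Euler equations.** Identification through compactness and positivity is developed in [2, 3, 5]. Escanciano et al. [2] estimate $K$ by kernel smoothing. Christensen [3] uses a sieve with projection $\Pi_N$ and assumes $\|\Pi_NK-K\|\to0$. For a fixed operator these works prove asymptotic normality, and [3] proves efficiency; we address neither. Their approximation conditions do not hold uniformly over our class (Proposition 4.5). Kernel methods for Koopman spectra [7] likewise restrict how the operator acts on the hypothesis space.

**Adversarial estimation without closedness.** Closedness is assumed in [1, 8, 9]. Bennett et al. [10] replace it with realizability of a dual solution, whose analogue here is the left eigenfunction. For functionals of a regression function, a model for one side is known to suffice [11].

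For discounted Bellman equations, Xie and Jiang [12] need only realizability when the transition density is bounded. They build tests from pairs of candidates, enumerate the class, and obtain the rate $n^{-1/4}$. Van der Laan et al. [13] use differences of candidates as critics under a coercivity condition. We borrow pairwise comparison from this line of work, and upper and lower Lagrangian values from [14]. In Bellman equations the discount is known, and constant functions supply a maximum principle. In (1) the function that plays this role is the unknown $g^*$. Our two networks play it for each other. One of our lower bounds hides random labels in the state, as in [15, 16].

**Comparison principles and online learning.** Our key inequality is an integrated form of the Collatz–Wielandt argument [17], obtained with Stampacchia's truncations [18]. Conditions like our Assumptions 2 and 4 appear in [19, 20]. We linearize networks as in [1, 21], use standard regret bounds [22], and handle clipping by a pointwise version of the reduction in [23].

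### 1.3 Notations

Let $\mu$ be the law of $X$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For vectors, they are Euclidean. We write $z_+=\max(z,0)$ and $z_-=(-z)_+$.

The letters $C,c$ denote positive constants that may change between lines. Both $C$ and $1/c$ are bounded by polynomials in the parameters $H$ and $1/p$ introduced below, and also in $1/\kappa$ when Assumption 4 is used. They depend on nothing else. In particular, they do not depend on the dimension of the state.

## 2 Adversarial Euler equation

### 2.1 Problem setup

We observe $2n$ independent copies of $(X,X',M)$. The first $n$ form the training sample. From the rest we keep only the states $\tilde X_1,\dots,\tilde X_n$. We call these the reference sample and write $\mu_n$ for their empirical law. We normalize $\mathbb Eg^*(X)=1$ and put $A_\beta=I-\beta K$.

### 2.2 Comparison formulation

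Let $f,g$ be positive, and suppose that $f/g$ attains its maximum $t$ at $x_0$. Then $f-tg\le0$, with equality at $x_0$. Since $K$ preserves positivity,
$$
A_\beta f(x_0)\ge t\,A_\beta g(x_0).
$$
A single point cannot serve as an instrument. We therefore place $t$ just below an upper quantile of $f/g$ and use $u\propto(f-tg)_+$. Compactness will show that $\langle u,A_\beta f\rangle\ge\langle tu,A_\beta g\rangle$ up to a small error.

We train $f$ to decrease the left side and $g$ to increase the right side. Each network faces linear losses, so on average each does nearly as well as $g^*$. Also,
$$
A_\beta g^*=(1-\beta/\beta^*)\,g^*. \tag{2}
$$
Hence, on average over training and up to small errors,
$$
(1-\beta/\beta^*)\langle tu,g^*\rangle\le\langle tu,A_\beta g\rangle\le\langle u,A_\beta f\rangle\le(1-\beta/\beta^*)\langle u,g^*\rangle .
$$
The middle terms have unbiased one-sample estimates, and both outer terms have the sign of $\beta^*-\beta$. We can therefore locate $\beta^*$ by bisection. Neither network needs to converge to $g^*$.

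## 3 Neural network parametrization

### 3.1 Clipped networks

Suppose that states lie in the unit ball of $\mathbb R^d$. Fix $H\ge2$ and $B\ge1$. Draw $W_r(0)\sim N(0,I_d)$ and uniform signs $\xi_r$ independently, and set
$$
F(x;W)=\frac1{\sqrt m}\sum_{r=1}^m\xi_r\big[(W_r^\top x)_+-(W_r(0)^\top x)_+\big],\qquad \mathcal W=\{W:\|W-W(0)\|\le B\}.
$$
The output of the network is $F$ clipped to $[1/H,H]$. Let $\mathcal G$ be the class of outputs with $W\in\mathcal W$.

The gradient $\nabla F(x;W)=m^{-1/2}(\xi_r\mathbf 1\{W_r^\top x>0\}x)_{r\le m}$ has norm at most one. The tangent kernel is
$$
\Theta(x,y)=x^\top y\;\mathbb P_{w\sim N(0,I_d)}(w^\top x>0,\ w^\top y>0),
$$
and $\mathcal H$ denotes its reproducing kernel Hilbert space (RKHS).

Consider a loss $\ell(g)=\sum_ja_jg(z_j)+\text{const}$, and define its size as $|\ell|=\sum_j|a_j|$. A *step on $\ell$* replaces $W$ by the projection onto $\mathcal W$ of
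$$
W-\eta\sum_j\tilde a_j\nabla F(z_j;W).
$$
Here $\tilde a_j=0$ if $a_j>0$ and $F(z_j;W)<1/H$, or if $a_j<0$ and $F(z_j;W)>H$. Otherwise $\tilde a_j=a_j$.

### 3.2 Algorithm

The algorithm has a *sign mode*, which compares $\beta$ with $\beta^*$, and a *functional mode*, which estimates $\psi(g^*)$. We allow any functional of the form
$$
\psi(g)=\mathbb E[Vg(Z)],\qquad |V|\le1,\qquad |\psi(h)|\le H\|h\|\ \text{ for all bounded }h. \tag{3}
$$
The pair $(V_i,Z_i)$ is either observed with the $i$th training point or simulated.

With $p,\kappa,\varepsilon$ as in Section 4, set
$$
\Lambda=11B^2,\qquad \tau=\varepsilon+\frac{48H^3}{p}\sqrt{\frac\Lambda n},\qquad s=\frac{\kappa}{64H^7},\qquad \eta=c_0\tau,\qquad m\ge27B^2n^3 .
$$
The constant $c_0$ is specified after Lemma 5.3. Note that $n\tau^2\ge\Lambda\ge1$. We assume $\tau\le1/(4H^2)$. Otherwise the trivial outputs $\hat\beta=1$, $\hat\psi=0$ and the confidence set $[1/H,1]$ satisfy our bounds.

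**Algorithm 1** (input $\beta\in[1/H,1]$). Start two networks at $W(0)$. In round $i=1,\dots,n$, let $f_i,g_i$ be their outputs and do the following.

1. Let $q^+$ and $q^-$ be the $\lceil pn/2\rceil$th largest and smallest values of $f_i/g_i$ on the reference sample. Put $D=q^+-q^-\ge0$.
2. In sign mode, set $t=q^+-2\tau$, $h^-=0$, $\lambda=0$ and $V_i=0$. In functional mode, set
$$
t=q^+-2\tau-sD,\qquad h^-=(q^-g_i-f_i)_+,\qquad \lambda=H^2\operatorname{sign}(q^--1).
$$
3. Set $h^+=(f_i-tg_i)_+$, $\ u_i=(h^+-h^-)/\tau$ and $u_i'=(th^+-q^-h^-)/\tau$.
4. Define
$$
P_i(g)=V_ig(Z_i)-\lambda\big(g(X_i)-1\big)-u_i(X_i)\big(g(X_i)-\beta M_ig(X_i')\big),
$$
and define $P_i'$ in the same way with $u_i'$ in place of $u_i$. The first network takes a step on $-P_i$, and the second takes a step on $P_i'$.

Let $\Delta_i=P_i(f_i)-P_i'(g_i)$ and $G_i=4H^3(1+|u_i(X_i)|+|u_i'(X_i)|)$. The outputs are a value and an observable gap:
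$$
S(\beta)=\frac1{2n}\sum_{i=1}^n\big[P_i(f_i)+P_i'(g_i)\big],\qquad \Gamma(\beta)=\frac1n\sum_{i=1}^n\Big[\frac{\Delta_i}2+2\eta G_i^2\Big].
$$

**Discount factor.** Take an equally spaced grid $1/H=\beta_0<\dots<\beta_J=1$ with spacing in $[\tau/2,\tau]$. Bisect the index range $[0,J]$ using sign mode. A midpoint becomes the left endpoint if $S<0$, and the right endpoint otherwise. Let $\hat\beta$ be the left endpoint of the final cell. All runs use the same data and initialization. The cost is $O(n^2md\log n)$ operations.

**Confidence set.** Put $R(\beta)=\Gamma(\beta)+(\Lambda+\log(2/\alpha))/(\eta n)$. Let $\mathcal I_\alpha$ be the union of the cells $[\beta_j,\beta_{j+1}]$ for which sign mode gives $S(\beta_j)\le R(\beta_j)$ and $S(\beta_{j+1})\ge-R(\beta_{j+1})$.

**Functionals.** Let $\hat\psi$ be the value $S(\hat\beta)$ in functional mode, clipped to $[-H,H]$.

## 4 Main results

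**Assumption 1 (Boundedness).** Equation (1) holds with $\beta^*\in(0,1]$, $\ 1/H\le g^*\le H$ and $0\le M\le H$. The operator $K$ has norm at most $H$ on $L^2(\mu)$.

The norm bound is automatic if $X'$ also has law $\mu$. Taking essential suprema in (1) gives $\beta^*\ge1/H$.

**Assumption 2 (Quantitative compactness).** For some $p\in(0,1/2]$, every $h\ge0$ in $L^2(\mu)$ with $\mu(h>0)\le p$ satisfies $\langle h,Kh\rangle\le\frac12\|h\|^2$.

**Assumption 3 (Realizability).** There is $g^\circ$ with values in $[1/H,H]$ such that $\|g^\circ\|_{\mathcal H}\le B$ and $\|g^\circ-g^*\|\le\varepsilon$.

Every compact $K$ satisfies Assumption 2 for some $p$. For bounded integral kernels and for Gaussian dynamics, $p$ is explicit and does not depend on the dimension (Appendix A). Assumption 3 says nothing about $Kg$ for $g\ne g^*$.

**Theorem 4.1 (Global convergence at the parametric rate).** *Under Assumptions 1–3, for every $y\ge0$,*
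$$
\mathbb P\big(|\hat\beta-\beta^*|>C(1+y)\tau\big)\le Ce^{-yn\tau^2}+Ce^{-cn}.
$$
*In particular, $\mathbb E(\hat\beta-\beta^*)^2\le C(B^2/n+\varepsilon^2)$.*

The theorem allows the principal eigenvalue to be multiple, or arbitrarily close to other eigenvalues. The parameter $p$ is hard to know in practice. The next result shows that a wrong choice does not affect coverage.

**Theorem 4.2 (Confidence set).** *Let Assumptions 1 and 3 hold with $\varepsilon=0$, and let $\alpha\in(0,1)$. Whatever $p\in(0,1/2]$ the algorithm uses,*
$$
\mathbb P(\beta^*\in\mathcal I_\alpha)\ge1-\alpha-4e^{-n}.
$$
*If Assumption 2 also holds, then with probability at least $1-Ce^{-yn\tau^2}-Ce^{-cn}$, every point of $\mathcal I_\alpha$ is within $C(1+y+\log(2/\alpha))B/\sqrt n$ of $\beta^*$.*

### 4.1 Consistency of the eigenfunction

To identify $g^*$, different parts of the state space must communicate.

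**Assumption 4 (Communication).** For some $\kappa\in(0,1]$, we have $\langle\mathbf 1_E,K\mathbf 1_{E'}\rangle\ge\kappa$ whenever $\mu(E),\mu(E')\ge p/4$.

This holds for some $\kappa$ whenever $K$ has an almost everywhere positive integral kernel, which is the positivity condition used for identification in [3].

**Theorem 4.3 (Functionals and eigenfunction).** *Let Assumptions 1–4 hold.*

1. *For every functional of the form (3), $\mathbb E(\hat\psi-\psi(g^*))^2\le C(B^2/n+\varepsilon^2)$.*
2. *Let $\nu$ be a known probability measure with $d\nu/d\mu\le H^2$. Let $e_1,\dots,e_N$ be orthonormal in $L^2(\nu)$, and let $\Pi_N$ be the projection on their span. Then $N$ runs in functional mode give an estimator $\hat g$ with*
$$
\mathbb E\|\hat g-g^*\|_{L^2(\nu)}^2\le CN(B^2/n+\varepsilon^2)+\|g^*-\Pi_Ng^*\|_{L^2(\nu)}^2 .
$$
3. *If, in part 2, $\nu$ is uniform on the sphere $\mathbb S^{d-1}$ with $d\ge3$, and $\varepsilon=0$, then a suitable basis gives*
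$$
\mathbb E\|\hat g-g^*\|_{L^2(\nu)}^2\le C\,C_d\,B^2\,n^{-d/(2d-1)},
$$
*where $C_d$ depends only on $d$.*

The argument uses only two properties of the networks, so it applies to other classes.

**Theorem 4.4 (Other function classes).** *On an arbitrary state space, Theorems 4.1, 4.2 and parts 1–2 of Theorem 4.3 hold with $B^2$ replaced by $\Lambda$ in each of the following cases.*

1. *$\mathcal H$ is any separable RKHS with kernel bounded by one, the learners use clipped kernel gradient steps, and $\Lambda=B^2$.*
2. *$g^\circ$ belongs to a finite class $\mathcal F$ of at least two functions with values in $[1/H,H]$, the learners use exponential weights, and $\Lambda=2H^2\log|\mathcal F|$.*

*In the second case, under Assumption 4 and with $\nu$ as above, there is also an estimator satisfying*
$$
\|\hat g-g^*\|_{L^2(\nu)}\le C\Big(\varepsilon+\sqrt{\log|\mathcal F|/n}\Big)
$$
*with probability at least $1-Ce^{-n\tau^2}-Ce^{-cn}$.*

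Taking $\mathcal F$ to be an $\varepsilon$-net gives the usual metric-entropy rate of regression, for example for deep networks. That estimator enumerates the net.

### 4.2 Limits of the results

**Proposition 4.5 (The usual instruments fail).** *Let $\mu$ be uniform on the unit circle. There are fixed $H,p,\kappa$ for which the following models satisfy Assumptions 1, 2 and 4, with $g^*\equiv1$ and $\beta^*=1$.*

1. *For each $\gamma\in[0,0.02]$, a model in which $g(\theta)=1+\frac12\cos\theta$ satisfies $\langle u,A_{1/(1+\gamma)}g\rangle=0$ for every two-layer ReLU network $u$ without biases, of any width.*
2. *For each $N\ge1$, a model in which $\Pi_NK$ has largest eigenvalue $1.02$, with a positive eigenfunction. Here $\Pi_N$ projects on trigonometric polynomials of degree at most $N$.*

Thus positivity and normalization do not repair the two-layer game of [1], even when $\beta^*$ is known. Nor does increasing the degree remove the worst-case bias of the sieve.

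**Proposition 4.6 (Lower bounds).** *Consider arbitrary estimators based on $2n$ observations.*

1. *For suitable fixed $H,p,\kappa,B$, the mean squared error rates $n^{-1}$ in Theorem 4.1 and $n^{-d/(2d-1)}$ in Theorem 4.3 are minimax optimal.*
2. *Under Assumption 1 with $H=4$, but without Assumption 2, every estimator of $\beta^*$ has error at least $1/(2\lceil\log_2 4n\rceil+2)$ with probability at least $1/4$ in some model. This holds even if $g^*$ is one of two known functions.*
3. *Consider stationary Markov operators whose integral kernels take values in $[7/16,25/16]$. Every estimator of the second largest eigenvalue has error at least $1/32$ with probability at least $1/4$ in some such model. This holds even if the corresponding eigenfunction is one of two known functions.*

## 5 Proof sketch

We state four lemmas here and prove them in Appendix B. Appendix C derives the theorems, and Appendix D proves the propositions.

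### 5.1 Local linearization of NNs

**Lemma 5.1 (Regret and complexity).** *There is an event $\Omega_R$, of probability at least $1-4e^{-n}$, on which the following hold.*

*(a) For every sequence of losses $\ell_i$ supported on $\{X_i,X_i',Z_i\}$, the outputs $g_i$ satisfy*
$$
\sum_i[\ell_i(g_i)-\ell_i(g^\circ)]\le\frac\Lambda\eta+\eta\sum_i|\ell_i|^2 .
$$

*(b) With independent uniform signs $\epsilon_j$, the empirical Rademacher complexity satisfies*
$$
\mathbb E_\epsilon\sup_{g\in\mathcal G}\frac1n\sum_j\epsilon_jg(\tilde X_j)\le\sqrt{\Lambda/n}.
$$

Part (b) makes the empirical quantiles accurate up to a shift of size $\tau$.

**Lemma 5.2 (Quantiles).** *Let $\Omega_Q$ be the event that, for all $f,g\in\mathcal G$, the ratio $r=f/g$ and its empirical quantiles $q^\pm$ satisfy*
$$
\begin{aligned}
\mu(r\ge q^++\tau)&\le p, &\qquad \mu(r>q^+-\tau)&\ge p/4,\\
\mu(r\le q^--\tau)&\le p, & \mu(r<q^-+\tau)&\ge p/4 .
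\end{aligned}\tag{4}
$$
*Then $\mathbb P(\Omega_Q)\ge1-Ce^{-cn}$.*

### 5.2 Convergence analysis

Let $\mathbb E_i$ denote expectation given the initialization, the reference sample and the first $i-1$ rounds. The event $\Omega_Q$ is determined before the first round. Put $\sigma_i^2=\mathbb E_iG_i^2$.

**Lemma 5.3 (Comparison inequality).** *There are constants $c_1,C_1$ such that $G_i\le C_1/\tau$ always, and the following holds. Under Assumptions 1 and 2, and also Assumption 4 in functional mode, on $\Omega_Q$,*
$$
\mathbb E_i\Delta_i\le C_1\tau-c_1\tau\sigma_i^2 .
$$

We take $c_0=\min\{c_1/16,\,1/(2C_1)\}$, so that $\eta G_i\le1/2$.

The instruments can be as large as $1/\tau$, so the regret and the sampling noise need not be small. Both are controlled by the second moments $\sigma_i^2$, and the negative term in Lemma 5.3 cancels them. This cancellation produces the rate $n^{-1/2}$.

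**Lemma 5.4 (Value and gap).** *Condition on the initialization and the reference sample. Let $x\ge0$, $e\ge0$ and $|b|\le H$.*

*(a) Suppose $\mathbb E_iP_i'(g^\circ)\le b+e\sigma_i$ for all $i$. Then on $\Omega_R$, outside an event of probability $e^{-x}$,*
$$
S-b\le\Gamma+\frac{\Lambda+x}{\eta n}+\frac en\sum_i\sigma_i .
$$
*If instead $\mathbb E_iP_i(g^\circ)\ge b-e\sigma_i$ for all $i$, the same bound holds for $b-S$.*

*(b) If the inequality of Lemma 5.3 holds, then outside an event of probability $e^{-x}$,*
$$
\Gamma+\frac{2\eta}n\sum_i\sigma_i^2\le C\Big(\tau+\frac x{\tau n}\Big).
$$

Part (a) does not use Assumptions 2 or 4, and it gives the coverage in Theorem 4.2. Part (b) gives the rates.

## 6 Conclusions

The principal eigenpair of a conditional expectation operator can be estimated at optimal rates, in polynomial time, without approximating the operator. Suitable instruments can be read off from two competing estimates of the eigenfunction. Our analysis assumes bounded variables and independent observations, keeps the networks in the tangent kernel regime, and does not optimize the width or the constants. Whether the semiparametric efficiency bound can be attained uniformly over this class remains open.

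## Broader impact

Estimated discount factors and marginal utilities inform welfare and policy calculations. Our guarantees need few assumptions on the dynamics, but they still require the Euler equation to hold. Borrowing constraints, preference heterogeneity and measurement error can each invalidate it.

## Appendix A. Compactness and positivity of conditional expectation operators

**Compact operators.** Suppose Assumption 2 fails for every $p$. Then there are unit vectors $h_j\ge0$ with $\mu(h_j>0)\to0$ and $\langle h_j,Kh_j\rangle>1/2$. They converge weakly to zero. If $K$ is compact, then $\|Kh_j\|\to0$, a contradiction.

**Positive kernels.** Let $Kh(x)=\int k(x,x')h(x')\,d\mu(x')$ with $k>0$ almost everywhere. Choose $a\in(0,1]$ with $(\mu\otimes\mu)(k<a)\le p^2/32$. Then Assumption 4 holds with $\kappa=ap^2/32$.

**Bounded kernels.** If $k\le\bar k$ with $\bar k\ge1$, then
$$
\langle h,Kh\rangle\le\bar k\,\langle 1,h\rangle^2\le\bar k\,\mu(h>0)\|h\|^2 .
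$$
So $p=1/(2\bar k)$ works.

**Gaussian dynamics.** Let $(X,X')$ be jointly Gaussian, with equal marginals and canonical correlations at most $\varrho<1$. For $h,h'\ge0$, hypercontractivity and its reverse [24, 25] state that
$$
\|h\|_{L^{1-\varrho}}\|h'\|_{L^{1-\varrho}}\le\mathbb E[h(X)h'(X')]\le\|h\|_{L^{1+\varrho}}\|h'\|_{L^{1+\varrho}} .
$$
By Hölder's inequality, Assumption 2 holds with $p=(2H)^{-(1+\varrho)/(1-\varrho)}$. If also $M\ge1/H$, Assumption 4 holds with $\kappa=H^{-1}(p/4)^{2/(1-\varrho)}$. Both assumptions are unchanged by a one-to-one map of the state into the unit ball.

## Appendix B. Proofs of the lemmas

### B.1 Proof of Lemma 5.1

Condition on the $4n$ points $X_i,X_i',Z_i,\tilde X_i$, which are independent of the initialization. (Take $Z_i=X_i$ if there is no functional.) List them as $z_1,\dots,z_{4n}$, and put $\phi(z)=\nabla F(z;W(0))$.

*The event.* Let $a=1/(3n)$. Define $\Omega_R$ by two requirements:

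- For each $z_j\ne0$, at most $2am$ neurons satisfy $|W_r(0)^\top z_j|\le a\|z_j\|$.
- For all $j,l$, we have $|\langle\phi(z_j),\phi(z_l)\rangle-\Theta(z_j,z_l)|\le1/(4n)$.

Each neuron satisfies the inequality in the first requirement with probability at most $a$. By Hoeffding's inequality and $m\ge27n^3$,
$$
\mathbb P(\Omega_R^c)\le4ne^{-2m/(9n^2)}+32n^2e^{-m/(8n^2)}\le36n^2e^{-27n/8}\le4e^{-n}.
$$

*Linearization.* For $W\in\mathcal W$, at most $B^2/a^2\le am$ neurons move by more than $a$. Hence at most $3am=m/n$ neurons change their activation at $z_j$. Therefore
$$
\|\nabla F(z_j;W)-\phi(z_j)\|\le n^{-1/2},\qquad |F(z_j;W)-\langle\phi(z_j),W-W(0)\rangle|\le Bn^{-1/2}. \tag{5}
$$
The second bound follows by integrating the first along the segment from $W(0)$ to $W$.

The linearized class has Rademacher complexity at most $B/\sqrt n$. By (5) and the contraction inequality, $\mathcal G$ has complexity at most $2B/\sqrt n$. This proves (b).

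*The comparator.* Let $\Phi$ be the matrix with rows $\phi(z_j)^\top$, and let $v=(g^\circ(z_j))_j$. The Gram matrix of $\Theta$ is within operator norm one of $\Phi\Phi^\top$. Since $\|g^\circ\|_{\mathcal H}\le B$, we get $vv^\top\preceq B^2(\Phi\Phi^\top+I)$. Hence $v=\Phi\theta+\zeta$ for some vectors with $\|\theta\|^2+\|\zeta\|^2\le B^2$.

Put $W^\circ=W(0)+\theta\in\mathcal W$. By (5), for all $W\in\mathcal W$,
$$
\big|F(z_j;W)-g^\circ(z_j)-\langle\nabla F(z_j;W),W-W^\circ\rangle\big|\le3Bn^{-1/2}+|\zeta_j| . \tag{6}
$$

*Regret.* For $w\in[1/H,H]$, every coefficient of a loss satisfies
$$
a_j(\operatorname{clip}(F)-w)\le\tilde a_j(F-w).
$$
Indeed, let $a_j>0$. If $F<1/H$, the left side is nonpositive and the right side is zero. Otherwise $\operatorname{clip}(F)\le F$. The case $a_j<0$ is symmetric.

Let $W^{(i)}$ be the weights in round $i$, and let $d_i=\sum_j\tilde a_j\nabla F(z_j;W^{(i)})$ be the direction used. Then $\|d_i\|\le|\ell_i|$. Let $\bar\zeta_i$ be the largest $|\zeta_j|$ among the three points of round $i$. By (6),
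$$
\ell_i(g_i)-\ell_i(g^\circ)\le\langle d_i,W^{(i)}-W^\circ\rangle+|\ell_i|\,(3Bn^{-1/2}+\bar\zeta_i).
$$
Telescoping $\|W^{(i)}-W^\circ\|^2$ bounds the sum of the first terms by $B^2/(2\eta)+\frac\eta2\sum_i|\ell_i|^2$. Young's inequality and $\sum_i\bar\zeta_i^2\le B^2$ bound the sum of the second terms by $10B^2/\eta+\frac\eta2\sum_i|\ell_i|^2$. This proves (a). ∎

### B.2 Proof of Lemma 5.2

Condition on the initialization. Consider the functions
$$
\chi_{r,t}=\min\{1,(r-t)_+/\tau\},\qquad r=f/g,\quad f,g\in\mathcal G .
$$
They are constant unless $t\in[-1,H^2]$, so we restrict $t$ to that interval.

Write $r=\exp(\log f-\log g)$. On the relevant ranges, $\log$ is $H$-Lipschitz and $\exp$ is $H^2$-Lipschitz. When Lemma 5.1(b) holds, contraction bounds the empirical Rademacher complexity of $\{\chi_{r,t}\}$ by
$$
\tau^{-1}\big(2H^3\sqrt{\Lambda/n}+H^2/\sqrt n\big)\le p/16 .
$$

We use [26, Theorem 3.3]. For a $[0,1]$-valued class with empirical Rademacher complexity $\hat{\mathcal R}$, with probability at least $1-\delta$, every mean exceeds its empirical mean by at most $2\hat{\mathcal R}+3\sqrt{\log(2/\delta)/(2n)}$.

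Apply this to $\chi$ and to $1-\chi$, with $\delta=2e^{-np^2/288}$. With probability at least $1-Ce^{-cn}$, all $r,t$ satisfy $|\mu(\chi_{r,t})-\mu_n(\chi_{r,t})|\le p/4$. Hence, for all real $t$,
$$
\mu(r\ge t+\tau)\le\mu_n(r>t)+p/4,\qquad \mu(r>t)\ge\mu_n(r\ge t+\tau)-p/4 .
$$
By definition of the quantiles,
$$
\mu_n(r>q^+)\le p/2\le\mu_n(r\ge q^+),\qquad \mu_n(r<q^-)\le p/2\le\mu_n(r\le q^-).
$$
Use the upper bound on $\mu$ at $t=q^\pm$ and the lower bound at $t=q^\pm-\tau$. Taking complements in the case of $q^-$ gives (4). ∎

### B.3 Proof of Lemma 5.3

Drop the index $i$ from $f_i,g_i,u_i,u_i'$, and put $r=f/g$. We have $H^{-2}\le q^-\le q^+\le H^2$. In both modes,
$$
1/(2H^2)\le t\le H^2 . \tag{7}
$$
Thus $h^+\le H$ and $h^-\le H^3$, which gives $G_i\le C/\tau$. Also,
$$
\tau^2\sigma_i^2\le C\big(\tau^2+\|h^+\|^2+\|h^-\|^2\big). \tag{8}
$$

*A truncation inequality.* Let $\delta$ be a bounded function with $\mu(\delta>a)\le p$ for some $a\ge0$. We claim that
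$$
\langle\delta_+,A_\beta\delta\rangle\ge\tfrac14\|\delta_+\|^2-4H^2a^2+\beta\langle\delta_+,K\delta_-\rangle . \tag{9}
$$
Write $h=\delta_+=h_0+h_1$, with $h_0=\min(h,a)$. Then $\|h_0\|\le a$, $\|h_1\|\le\|h\|$ and $\mu(h_1>0)\le p$. By Assumptions 1 and 2,
$$
\begin{aligned}
\langle h,Kh\rangle&=\langle h_1,Kh_1\rangle+\langle h_0,Kh\rangle+\langle h_1,Kh_0\rangle\\
&\le\tfrac12\|h\|^2+2Ha\|h\|\le\tfrac34\|h\|^2+4H^2a^2 .
\end{aligned}
$$
Since $\langle h,A_\beta\delta\rangle=\|h\|^2-\beta\langle h,Kh\rangle+\beta\langle h,K\delta_-\rangle$ and $\beta\le1$, (9) follows. Its last term is nonnegative.

*Sign mode.* Take $\delta=f-tg=g\,(r-t)$. The set $\{\delta>3H\tau\}$ lies in $\{r>q^++\tau\}$, which has mass at most $p$ by (4). Thus (9) gives
$$
\mathbb E_i\Delta_i=-\tau^{-1}\langle h^+,A_\beta(f-tg)\rangle\le36H^4\tau-\frac{\|h^+\|^2}{4\tau}.
$$
Together with (8), this proves the lemma in sign mode.

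*Functional mode.* Now
$$
\mathbb E_i\Delta_i=\psi(f-g)-\lambda\langle1,f-g\rangle-\tau^{-1}(T^++T^-),
$$
where
$$
T^+=\langle h^+,A_\beta(f-tg)\rangle,\qquad T^-=\langle h^-,A_\beta(q^-g-f)\rangle .
$$
By (4), we may apply (9) to $q^-g-f$ with $a=H\tau$. This gives
$$
T^-\ge\tfrac14\|h^-\|^2-4H^4\tau^2 .
$$

We may also apply (9) to $f-tg$ with $a=H(3\tau+sD)$, and here we keep the last term. On $E=\{r>q^+-\tau\}$ we have $h^+\ge sD/H$. On $E'=\{r<q^-+\tau\}$ we have $(f-tg)_-\ge(D/2-3\tau)_+/H$, because $s\le1/2$. Both sets have mass at least $p/4$. Assumption 4 and $\beta\ge1/H$ therefore give
$$
\beta\langle h^+,K(f-tg)_-\rangle\ge\frac{\kappa s}{H^3}\,D\Big(\frac D2-3\tau\Big)_+\ge\frac{\kappa s}{H^3}\Big(\frac{D^2}4-9\tau^2\Big).
$$
Moreover, $4H^2a^2\le72H^4\tau^2+8H^4s^2D^2$, and the choice of $s$ makes $8H^4s^2=\kappa s/(8H^3)$. Hence
$$
T^+\ge\tfrac14\|h^+\|^2+\frac{\kappa s}{8H^3}D^2-C\tau^2 .
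$$
With $Q^2=\|h^+\|^2+\|h^-\|^2+D^2$, we conclude that $T^++T^-\ge cQ^2-C\tau^2$.

For the remaining terms, write $f-g=(f-q^-g)+(q^--1)g$. Since $|\psi(g)|\le H$ and $\langle1,g\rangle\ge1/H$, the choice of $\lambda$ gives
$$
(q^--1)\big(\psi(g)-\lambda\langle1,g\rangle\big)\le0 .
$$
Pointwise, $|f-q^-g|\le h^++h^-+HD$. By (3), it follows that
$$
\psi(f-g)-\lambda\langle1,f-g\rangle\le(H+H^2)\|f-q^-g\|\le CQ .
$$
Therefore
$$
\mathbb E_i\Delta_i\le CQ-cQ^2/\tau+C\tau\le C\tau-cQ^2/(2\tau),
$$
and (8) completes the proof. ∎

### B.4 Proof of Lemma 5.4

By the definition of $G_i$, the losses $-P_i$ and $P_i'$ have size at most $G_i$. For every $g$ with values in $[1/H,H]$, we also have $|P_i(g)|,|P_i'(g)|\le G_i/2$.

(a) Put $Y_i=P_i'(g^\circ)-b$. Then $|Y_i|\le G_i$, so $|\eta Y_i|\le1/2$. Since $\exp(z-z^2)\le1+z$ for $|z|\le1/2$,
$$
\mathbb E_i\exp(\eta Y_i-\eta^2G_i^2)\le1+\eta e\sigma_i\le\exp(\eta e\sigma_i).
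$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\exp(-x)$,
$$
\sum_iY_i\le e\sum_i\sigma_i+\eta\sum_iG_i^2+x/\eta .
$$
On $\Omega_R$, the regret bound for the second network gives
$$
nS=\sum_iP_i'(g_i)+\frac12\sum_i\Delta_i\le nb+\sum_iY_i+\frac\Lambda\eta+\eta\sum_iG_i^2+\frac12\sum_i\Delta_i .
$$
These two inequalities prove the bound on $S-b$.

The bound on $b-S$ follows in the same way. Use $Y_i=b-P_i(g^\circ)$, the identity $nS=\sum_iP_i(f_i)-\frac12\sum_i\Delta_i$, and the regret bound for the first network.

(b) Put $U_i=\Delta_i/2+2\eta G_i^2+2\eta\sigma_i^2$. By Lemma 5.3 and the choice of $\eta$,
$$
\mathbb E_iU_i\le C_1\tau-\tfrac14c_1\tau\sigma_i^2,\qquad |U_i|\le2G_i+\sigma_i\le3C_1/\tau,\qquad \mathbb E_iU_i^2\le10\sigma_i^2 .
$$
Let $\theta=\tau\min\{c_1/40,\,1/(3C_1)\}$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb E_i\exp(\theta U_i)\le1+\theta C_1\tau-\tfrac14\theta c_1\tau\sigma_i^2+10\theta^2\sigma_i^2\le\exp(\theta C_1\tau).
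$$
By Markov's inequality, $\sum_iU_i\le C_1\tau n+x/\theta$ with probability at least $1-\exp(-x)$. Dividing by $n$ proves (b). ∎

## Appendix C. Proofs of the theorems

Let $\Omega=\Omega_R\cap\Omega_Q$, so that $\mathbb P(\Omega^c)\le Ce^{-cn}\le C\tau^2$.

Combine the two parts of Lemma 5.4 with $x=yn\tau^2$, using $e\sigma_i\le2\eta\sigma_i^2+e^2/(8\eta)$ and $\Lambda\le n\tau^2$. Under the first hypothesis of part (a), on $\Omega$ and outside an event of probability $2\exp(-yn\tau^2)$,
$$
S-b+\Gamma_+\le C\big((1+y)\tau+e^2/\tau\big). \tag{10}
$$
Under the second hypothesis, the same holds with $b-S$ in place of $S-b$.

Replacing $g^*$ by $g^\circ$ changes $\mathbb E_iP_i$ and $\mathbb E_iP_i'$ by at most $C\varepsilon\sigma_i\le C\tau\sigma_i$. This follows from (3), the Cauchy–Schwarz inequality and $\|A_\beta\|\le1+H$.

### C.1 Proof of Theorem 4.1

In sign mode, (2) gives
$$
\mathbb E_iP_i(g^*)=\Big(\frac\beta{\beta^*}-1\Big)\langle u_i,g^*\rangle,\qquad \mathbb E_iP_i'(g^*)=\Big(\frac\beta{\beta^*}-1\Big)\langle u_i',g^*\rangle . \tag{11}
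$$
Both instruments are nonnegative, and $u_i\ge1/H$ on $\{f_i/g_i>q^+-\tau\}$. On $\Omega_Q$, (4) and (7) show that both inner products are at least $c_2=p/(8H^4)$.

Take $b=c_2(\beta-\beta^*)$ and $e=C\tau$. Since $\beta^*\le1$, the first hypothesis of Lemma 5.4(a) holds when $\beta<\beta^*$, and the second holds when $\beta>\beta^*$. By (10), there is a constant $C_2\ge1$ with the following property. If $|\beta-\beta^*|>C_2(1+y)\tau$, then on $\Omega$ the value $S(\beta)$ has the sign of $\beta-\beta^*$, outside an event of probability $2\exp(-yn\tau^2)$.

For each integer $l\ge0$, at most $C$ grid points have distance from $\beta^*$ between $C_2(1+y+l)\tau$ and $C_2(2+y+l)\tau$. Apply the preceding statement to these points with $y+l$ in place of $y$, and sum over $l$. Since $n\tau^2\ge1$, the total failure probability is at most $C\exp(-yn\tau^2)$.

Outside this failure event, on $\Omega$, every grid point farther than $C_2(1+y)\tau$ from $\beta^*$ receives the correct sign. Recall that $\beta_0\le\beta^*\le\beta_J$. So the left endpoint of the bisection never exceeds $\beta^*+C_2(1+y)\tau$, and the right endpoint never falls below $\beta^*-C_2(1+y)\tau$. The final cell has length at most $\tau$. Hence
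$$
\mathbb P\big(|\hat\beta-\beta^*|>C(1+y)\tau,\ \Omega\big)\le C\exp(-yn\tau^2). \tag{12}
$$
Adding $\mathbb P(\Omega^c)$ proves the tail bound. Integrating (12), and using $|\hat\beta-\beta^*|\le1$ on $\Omega^c$, gives the mean squared error. ∎

### C.2 Proof of Theorem 4.2

Choose $j$ with $\beta^*\in[\beta_j,\beta_{j+1}]$. The instruments are nonnegative for every choice of $p$. By (11) and $\varepsilon=0$, Lemma 5.4(a) applies with $b=e=0$. Its first hypothesis holds at $\beta_j$, and its second holds at $\beta_{j+1}$. Taking $x=\log(2/\alpha)$ shows that this cell is retained with probability at least $1-\alpha-\mathbb P(\Omega_R^c)$.

Now let Assumption 2 hold. We have $R\le\Gamma_++C\tau(1+\log(2/\alpha))$. Suppose that $|\beta-\beta^*|>C(1+y+\log(2/\alpha))\tau$, with $C$ large enough. Apply (10) with $b=c_2(\beta-\beta^*)$. It gives $S>R$ if $\beta>\beta^*$, and $S<-R$ if $\beta<\beta^*$.

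The union bound of C.1 makes this simultaneous over the grid. So every cell that lies entirely at such a distance from $\beta^*$ is rejected. Cells have length at most $\tau\le CB/\sqrt n$, which proves the second claim. ∎

### C.3 Proof of Theorem 4.3

*Part 1.* Fix a grid point $\beta$ with $|\beta-\beta^*|\le C(1+y)\tau$. By (2) and $\mathbb Eg^*(X)=1$,
$$
\mathbb E_iP_i(g^*)=\psi(g^*)+(\beta/\beta^*-1)\langle u_i,g^*\rangle,
$$
and similarly for $P_i'$. Both hypotheses of Lemma 5.4(a) therefore hold with $b=\psi(g^*)$ and $e=C(1+y)\tau$. By (10), on $\Omega$ we have $|S(\beta)-\psi(g^*)|\le C(1+y)^2\tau$, outside an event of probability $4\exp(-yn\tau^2)$.

There are at most $C(1+y)$ such grid points. A union bound over them, together with (12), gives
$$
\mathbb P\big(|\hat\psi-\psi(g^*)|>C(1+y)^2\tau,\ \Omega\big)\le C(1+y)\exp(-yn\tau^2). \tag{13}
$$
Integrate this bound, and use $|\hat\psi-\psi(g^*)|\le2H$ on $\Omega^c$.

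*Part 2.* For each $j$, let $a_j=\int|e_j|\,d\nu\le1$. Simulate $Z$ from $|e_j|\,d\nu/a_j$, and put $V=a_j\operatorname{sign}e_j(Z)$. Then $\psi_j(h)=\int e_jh\,d\nu$, and
$$
|\psi_j(h)|\le\|h\|_{L^2(\nu)}\le H\|h\| .
$$
So (3) holds. Set $\hat g=\sum_{j\le N}\hat\psi_je_j$, and apply part 1 to each coefficient.

*Part 3.* The nonzero eigenvalues of $\Theta$ under the uniform measure are of exact order $j^{-d/(d-1)}$ [27]. Let $e_j$ be the corresponding eigenfunctions, which are spherical harmonics. Then
$$
\|g^*-\Pi_Ng^*\|_{L^2(\nu)}^2\le C_dB^2N^{-d/(d-1)} .
$$
Take $N=\lceil n^{(d-1)/(2d-1)}\rceil$. ∎

### C.4 Proof of Theorem 4.4

The preceding proofs use the networks only through Lemma 5.1. We check that its conclusions hold surely in both cases.

For an RKHS, the argument of B.1 applies with $F(x;W)=\langle\phi(x),W\rangle$, where $\phi$ is the feature map and $W(0)=0$. There is no linearization error, so $\Lambda=B^2$ suffices.

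For a finite class, let each learner output the weighted mean of $\mathcal F$ under exponential weights with rate $8\eta/H^2$. The loss $\ell_i$ has range at most $H|\ell_i|$ on $\mathcal F$. The standard analysis by Hoeffding's lemma [22] bounds the regret by
$$
\frac{H^2\log|\mathcal F|}{8\eta}+\eta\sum_i|\ell_i|^2 .
$$
Here $\mathcal G$ is the convex hull of $\mathcal F$. By Massart's lemma [26], its Rademacher complexity is at most $H\sqrt{2\log|\mathcal F|/n}$.

For the last claim we use a minimum-distance estimator, as in [28]. For each pair $g,g'\in\mathcal F$ that differ in $L^2(\nu)$, put $v=(g-g')/\|g-g'\|_{L^2(\nu)}$. Estimate $\psi_v(g^*)=\int vg^*d\nu$ as in C.3. There are at most $|\mathcal F|^2\le\exp(n\tau^2)$ pairs, and $\Omega$ is common to all of them. By (13) with $y=2$, all errors are at most $C\tau$ with the stated probability.

Let $\hat g$ minimize $\max_v|\psi_v(g)-\hat\psi_v|$ over $g\in\mathcal F$. This criterion is at most $C\tau$ at $g^\circ$, and hence also at $\hat g$. The direction $v$ associated with the pair $(\hat g,g^\circ)$ then gives $\|\hat g-g^\circ\|_{L^2(\nu)}\le C\tau$. Finally, $\|g^\circ-g^*\|_{L^2(\nu)}\le H\varepsilon$. ∎

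## Appendix D. Counterexamples and lower bounds

### D.1 Proof of Proposition 4.5

For $\gamma\in[0,0.02]$, put
$$
T(\theta)=2\gamma+(1+\gamma)\big(\cos\theta-\tfrac16\cos3\theta\big).
$$
Since $|\cos\theta-\frac16\cos3\theta|\le\sqrt3/2$, we have $|T|<0.93$. Fix a smooth, strictly positive density $w$ with respect to $\mu$ such that $\int w\cos\,d\mu=0.95$. Define
$$
k(\theta,\theta')=\tfrac12\Big(1+\frac{T(\theta)}{0.95}\Big)w(\theta')+\tfrac12\Big(1-\frac{T(\theta)}{0.95}\Big)w(\theta'+\pi).
$$
Let the two states be independent uniform angles $\theta,\theta'$, and let $M=k(N\theta,N\theta')$. The integral kernel of $K$ lies between $\min w$ and $\max w$. By Appendix A, the assumptions hold with constants that do not depend on $N$ or $\gamma$.

Direct integration gives $K1=1$ and $K\cos(N\cdot)=T(N\cdot)$. Hence
$$
K(2+\cos N\theta)=(1+\gamma)(2+\cos N\theta)-\tfrac{1+\gamma}6\cos3N\theta .
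$$

For part 1, take $N=1$. A ReLU unit without bias is the sum of a linear function and an even function of $x$. Both are orthogonal to $\cos3\theta$.

For part 2, take $\gamma=0.02$. The range of $\Pi_NK$ is spanned by $1$ and $2+\cos N\theta$. These are eigenfunctions, with eigenvalues $1$ and $1.02$. ∎

### D.2 Proof of Proposition 4.6

*Part 1.* Let $X,X'$ be independent and uniform on $\mathbb S^{d-1}$. Let $M\in\{0,4\}$ have conditional mean $2+\varphi(X)$ given $(X,X')$, where $|\varphi|\le1$. The integral kernel of $K$ lies in $[1,3]$. So Assumptions 1, 2 and 4 hold with fixed constants.

The two choices $\varphi\equiv\pm an^{-1/2}$ give $g^*=1$ and $\beta^*=1/(2+\varphi)$. For a small constant $a$, Le Cam's two-point bound [29] gives risk of order $n^{-1}$.

Next let $e_1,\dots,e_N$ be the leading nonconstant eigenfunctions of $\Theta$, with $N=\lceil n^{(d-1)/(2d-1)}\rceil$. Take
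$$
\varphi=an^{-1/2}\sum_{j\le N}\omega_je_j,\qquad \omega\in\{\pm1\}^N .
$$
For small $a$ depending on $d$, the eigenvalue decay gives $\|\varphi\|_{\mathcal H}\le1$, and hence $|\varphi|\le1$. Now $\beta^*=1/2$ and $g^*=1+\varphi/2$, so Assumption 3 holds with $B=\|1\|_{\mathcal H}+1$ and $\varepsilon=0$.

The success probabilities of $M$ lie in $[1/4,3/4]$. Therefore sample laws whose sign vectors differ in one coordinate have Kullback–Leibler divergence $O(a^2)$. Assouad's lemma [29] gives risk of order $N/n$, which is of order $n^{-d/(2d-1)}$.

*Part 2.* Let $L=\lceil\log_24n\rceil$, and take the states $0,\dots,L$. From state $j$, the chain advances to $\min(j+1,L)$ or resets to $0$, each with probability $1/2$. Let $\mu$ be the stationary law, for which $\mu(L)=2^{-L}$.

In the first model, $M=2$ after an advance and $M=0$ after a reset. Then $g^*=1$ and $\beta^*=1$. The second model is the same, except that $M=2(1+1/L)$ after an advance from $L$. Then $g^*(j)\propto(1+1/L)^j$ and $\beta^*=L/(L+1)$. Both models satisfy Assumption 1 with $H=4$.

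The two sample laws are within total variation $2n2^{-L}\le1/2$, and the two discount factors differ by $1/(L+1)$. The claim follows from the two-point bound.

*Part 3.* Let $J=16n^2$, and let $x=(a,b,z,j)$ be uniform on $\{\pm1\}^3\times\{1,\dots,J\}$. Given signs $\omega_1,\dots,\omega_J$, put $\zeta(x)=z\omega_j$. The functions $1,a,b,\zeta$ are orthonormal. With primes denoting evaluation at $x'$, define the transition densities
$$
k_1=1+\tfrac18aa'+\tfrac1{16}(b+\zeta)(b'-\zeta'),\qquad
k_2=1+\tfrac18(a+\zeta)(a'-\zeta')+\tfrac1{16}bb' .
$$
Both take values in $[7/16,25/16]$ and preserve the uniform law. The terms containing $\zeta$ are nilpotent. Thus the only nonzero eigenvalue other than $1$ is $1/8$ for $k_1$, with eigenfunction $a$. For $k_2$ it is $1/16$, with eigenfunction $b$.

Draw the signs $\omega_j$ independently and uniformly. On samples whose $4n$ labels $j$ are distinct, both mixture likelihoods equal the product over observations of $1+\frac18aa'+\frac1{16}bb'$. Under this product density the labels are independent and uniform, so such samples have probability at least $1-8n^2/J=1/2$. The two mixtures are therefore within total variation $1/2$. The second eigenvalues differ by $1/16$, and the two-point bound proves the claim. ∎
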